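# One Change at a Time: Covariances Generically Identify Linear Acyclic Causal Models Whose Latent Variables Have at Least Two Children

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that recover latent causal structure from covariances typically need graphical conditions such as pure children, and they return an equivalence class. We show that nonstationarity can remove both limitations. Consider an acyclic linear model with latent variables, seen through the observed covariance matrices of an ordered sequence of domains. Suppose that consecutive domains differ in one unknown coefficient or noise variance and that all values are generic. Suppose also that every parameter changes in each of $4d+3$ successive periods, where $d$ is the largest number of children of a variable.

If every latent variable has at least two children, the true model is the unique minimal explanation of the covariances (fewest edges plus changes, then fewest variables), up to relabeling and rescaling the latent variables. This identifies the number of latent variables, every directed edge, all parameter values and the location of every change. The noise may be Gaussian, and two observed variables can identify arbitrarily many latent ones. The two-children condition is necessary for this conclusion.

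A second theorem gives weaker guarantees when some variables are invariant and whole mechanisms change simultaneously. It needs disjoint-path and separation conditions on the changes, and a longer sequence. We give no efficient algorithm.

## 1. Introduction and Related Work

Rank constraints on a covariance matrix can reveal latent variables and their causal relations, provided that the latent variables are measured well enough (Silva et al., 2006; Sullivant et al., 2010; Dong et al., 2024a). Dong et al. (2026) carry these methods over to heterogeneous and nonstationary data by showing that each domain obeys the usual constraints. Their procedure keeps the graphical assumptions of the homogeneous method. It locates the changing variables only in one-factor models with an invariant loading for each factor. They leave more general graphs open, because the parameters of such graphs cannot usually be identified domain by domain.

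Heterogeneity may also be a source of information about the latent graph. Without latent variables, the *minimal change principle* orients edges by preferring the model in which the fewest mechanisms change (Ghassami et al., 2018; Huang et al., 2020; Perry et al., 2022). With latent variables, a competing model can introduce hidden variables to absorb the changes, so it is unclear whether the principle identifies anything.

We show that it can identify the whole model when changes accumulate one after another. This holds even if no single domain satisfies any rank constraint. All results assume a linear acyclic model, generic values and a known order of the domains. Our contributions are as follows:

- **Complete identification (Theorem 1).** Suppose that parameters change one at a time, each changes in each of $4d+3$ periods, and every latent variable has at least two children. Then the graph, the parameters and all change locations are identified up to the names and scales of the latent variables. Competing models may have any DAG, any number of latent variables, nongeneric values and simultaneous changes.

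- **Sharpness.** The two-children condition cannot be dropped from that statement. For bounded $d$ and a fixed number of observed variables, cycling through the parameters uses a number of domains that is optimal up to a constant factor.

- **Simultaneous changes and invariant variables (Theorem 2).** Suppose that the changes satisfy disjoint-path conditions and repeatedly separate the changing variables. Then, outside a bounded number of time blocks, the changes are located and the total effects of the changing variables are identified up to scale. The graph is identified if all variables and coefficients change. The invariant part is restricted only by the disjoint-path conditions.

The main tool is a transfer lemma. An explanation with few changes must preserve, at nearly every step, all algebraic relations between its own parameters and the true ones. Facts revealed at different times can therefore be combined, although the parameters have moved in between.

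## 2. Preliminaries

### 2.1. Problem Setting

**Definition 1** (Model). A *model* consists of a DAG $\mathcal G=(\mathbf V,E)$ and parameter vectors $\theta_0,\dots,\theta_T$. The set $\mathbf V=\mathbf X\cup\mathbf L$ contains $N$ variables, of which the $n$ in $\mathbf X$ are observed. Each $\theta_t$ has a real coefficient $f_{uv}$ for every edge $u\to v$ and a variance $\omega_v>0$ for every variable. In domain $t$,
$$\mathsf V_v=\sum_{u\in \mathrm{Pa}(v)}f_{uv}(t)\,\mathsf V_u+\epsilon_v ,$$
where the noises are uncorrelated and have variances $\omega_v(t)$. We observe the covariance matrix $\Sigma_t$ of $\mathbf X$ in each domain.

Edges may join observed and latent variables in any direction. This covers the nonstationary model of Dong et al. (2026) with coefficients that depend only on the domain. If coefficients are also random within a domain, our assumptions refer to the mean coefficients and the resulting residual variances.

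*Step* $t$ leads from domain $t-1$ to domain $t$, and $S_t$ is the set of parameters that it changes. The parameters $f_{uv}$ and $\omega_v$ have *target* $v$. The *endpoints* of $f_{uv}$ are $u$ and $v$, and the endpoint of $\omega_v$ is $v$. We write $I_t$ for the set of targets of $S_t$.

A model is *generic* if every $S_t$ is nonempty and the entries of $\theta_0$, together with all later new values, are algebraically independent over $\mathbb Q$. For a fixed graph and fixed nonempty sets $S_t$, almost every choice of values is generic. Reversing time preserves genericity.

**Definition 2** (Explanation). An *explanation* of $\Sigma_0,\dots,\Sigma_T$ is any model with the same observed variables and the same covariance sequence. It is *minimal* if it minimizes the number of edges plus the number of parameter changes and, subject to this, the number of variables.

An explanation need not be generic. Relabeling latent variables, or multiplying each by a nonzero constant common to all domains, turns an explanation into another one of the same size.

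### 2.2. Notations and Paper Organization

| Symbol | Meaning |
|---|---|
| $P=N+\lvert E\rvert$ | number of parameters |
| $K=\sum_t\lvert S_t\rvert$ | number of changes |
| $\mathbf C=\bigcup_t I_t$ | changing variables |
| $F=(f_{uv})$, $B=(\mathrm{Id}-F)^{-1}$ | direct and total effects |
| $b_v=(B_{vx})_{x\in\mathbf X}$ | total effect of $v$ on $\mathbf X$ |
| $c_u=\sum_w\omega_wB_{wu}b_w$ | covariance of $\mathsf V_u$ with $\mathbf X$ |
| $\sigma_u=\sum_w\omega_wB_{wu}^2>0$ | variance of $\mathsf V_u$ |

Primes mark the quantities of an explanation, and $e_v$ is a coordinate vector. We regard vectors in $\mathbb R^n$ as linear forms, so that $\Sigma$ corresponds to the quadratic form
$$Q=\sum_v\omega_vb_v^2 .$$

Section 3 develops the tools, Section 4 states the identifiability results, and Section 5 gives examples. Proofs are in Appendix A.

## 3. Cross-Domain Information for Structure Identification

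### 3.1. What One Step Reveals

**Lemma 1** (Effect of a change). *Let $\tilde\theta$ differ from $\theta$ only in a set $S$ of parameters with target set $I$.*

*(a) $\tilde B=\Gamma B$, where $\Gamma$ has unit diagonal and its other nonzero entries lie in the columns $I$. The space $W=\mathrm{span}(b_v:v\in I)$ is the same for $\theta$ and $\tilde\theta$, and $\tilde Q-Q$ vanishes on $W^\perp$.*

*(b) Adding $\delta$ to $\omega_v$ adds $\delta b_v^2$ to $Q$. Adding $\delta$ to $f_{uv}$ adds $\delta B_{wu}b_v$ to each $b_w$, and adds $\delta b_v(2c_u+\delta\sigma_ub_v)$ to $Q$.*

*(c) Let $U\subseteq\mathbb R^n$ be a subspace. If $\tilde Q-Q$ vanishes on $U^\perp$ for all values of $\tilde\theta_S$, then $W\subseteq U$.*

We write $W_t$ for the space $W$ of step $t$.

A set $\mathbf A\subseteq\mathbf V$ is *linked* if there are $|\mathbf A|$ vertex-disjoint directed paths, possibly of length zero, from the members of $\mathbf A$ to $\mathbf X$.

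**Lemma 2** (Linked sets). *Let $\theta$ have algebraically independent entries.*

*(a) If $\mathbf A$ is linked, then choosing one of $b_a,c_a$ for each $a\in\mathbf A$ gives linearly independent vectors.*

*(b) If every latent variable has at least two children, every set of at most two variables is linked.*

*(c) If the endpoints of $S$ form a linked set, then $\theta_S=R(Q,\theta_{-S})$, where $\theta_{-S}$ denotes the other parameters. Here $R$ is a rational map over $\mathbb Q$ that depends only on $\mathcal G$ and $S$, and its denominators are nonzero at every such $\theta$.*

Parts (a) and (b) are standard facts about paths and ranks. Part (c) says that the new values could be computed if the graph, the set $S$ and all other parameters were known. None of these is known in our problem.

**Assumption 1** (Sparse changes). *The true model is generic. The endpoints of each $S_t$ form a linked set, and $I_s\cup I_t$ is linked for all steps $s,t$.*

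Under Assumption 1, Lemma 2(c) gives $\Sigma_t\ne\Sigma_{t-1}$. Every explanation therefore makes at least one change at every step.

### 3.2. Transfer of Constraints between Domains

Fix an explanation and put $z_t=(\theta_t,\theta'_t)$. Step $t$ is *forward free* if the explanation's new values at that step are algebraically independent over $\mathbb Q(z_{t-1})$. It is *backward free* if it is forward free after reversing time.

Step $t$ is *rigid* if $W'_t\subseteq W_t$ and every subfamily of $(b_v)_{v\in\mathbf V}\cup(b'_q)_{q\in\mathbf V'}$ has the same rank in domains $t-1$ and $t$. Rescaling latent variables does not affect rigidity.

**Lemma 3** (Transfer). *Let Assumption 1 hold.*

*(a) If step $t$ is forward free, then $W_t'\subseteq W_t$, and every polynomial over $\mathbb Q$ that vanishes at $z_t$ also vanishes at $z_{t-1}$.*

*(b) We have $P'+K'-K\ge0$, and at most $2(P'+K'-K)$ steps are not rigid.*

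### 3.3. Graphical Implication of Rigidity

A step is *sharp* if $\mathrm{rank}(\Sigma_t-\Sigma_{t-1})\ge2|I_t|-1$. Under Assumption 1, every step with a single target is sharp.

**Definition 3** (Rounds). An interval of steps is a *full round* if every parameter changes in it. It is a *round* if:

1. the coefficient of every edge into $\mathbf C$ changes in it; and
2. for each $v\in\mathbf C$, the set $\{v\}$ is the intersection of the target sets of one or more of its sharp steps.

Under Assumption 1, a full round that changes one parameter per step is a round.

The *projection* of a DAG on a set $\mathbf A$ has an edge $u\to v$, for distinct $u,v\in\mathbf A$, whenever there is a directed path from $u$ to $v$ with no interior vertex in $\mathbf A$.

**Definition 4** (Matching). Let $\mathbf C'$ be the set of variables that an explanation changes during an interval $J$. The explanation *matches* the true model on $J$ if there is a bijection $\pi:\mathbf C\to\mathbf C'$ such that:

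1. $I_t'=\pi(I_t)$ for every step of $J$;
2. $b'_{\pi v}(t)=\kappa_vb_v(t)$ throughout $J$, with constants $\kappa_v\neq0$;
3. $\pi$ maps every edge of $\mathcal G$ within $\mathbf C$ to an edge of the projection of $\mathcal G'$ on $\mathbf C'$.

**Lemma 4** (Rigidity implies matching). *Let Assumption 1 hold, and let $r\ge1$ bound the number of parents of each changing variable. Let $J$ be an interval of rigid steps that contains $r$ disjoint rounds. One round suffices if each true step changes one parameter.*

*Then $|\mathbf C'|\ge|\mathbf C|$, and in the case of equality the explanation matches the true model on $J$. If moreover $\mathbf C=\mathbf V$ and $\mathbf C'=\mathbf V'$, then $\pi x=x$ and $\kappa_x=1$ for all $x\in\mathbf X$.*

### 3.4. Dimension of the Covariance Sequence

**Lemma 5** (Dimension). *Suppose that every latent variable has at least two children and no variable has more than $d$. Suppose that a generic model changes one parameter per step, and that steps $1,\dots,\tau$ contain $2d+1$ disjoint full rounds. Then*
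$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\Sigma_0,\dots,\Sigma_\tau)\ge n+|E|+\tau .$$

The right side is the number of values used so far, minus one scale per latent variable. Thus the covariance sequence loses no other degree of freedom.

## 4. Latent Variable Causal Discovery by Minimal Change

### 4.1. Identification of the Whole Model

**Theorem 1** (Complete identification). *Let $\mathcal G$ be a DAG in which every latent variable has at least two children and no variable has more than $d$. Consider a generic model on $\mathcal G$ in which each step changes one parameter and the steps split into $4d+3$ consecutive full rounds. This model is the unique minimal explanation of $\Sigma_0,\dots,\Sigma_T$, up to relabeling and rescaling the latent variables.*

*Conversely, suppose that some latent variable of a DAG has fewer than two children. Then, for any number of full rounds, there is a sequence of single changes for which this conclusion fails on a nonempty open set of values.*

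The rounds may have any lengths, the order within them is arbitrary, and their boundaries need not be known. Single changes arise whenever the parameters are step functions of time with distinct jump times, for example under independent Poisson clocks.

Theorem 1 yields a consistent estimator. A *structure* is a DAG without isolated latent variables, together with sets $S_1',\dots,S_T'$. Given $\nu$ observations per domain, accept a structure if it admits parameter values such that:

- only parameters in $S'_t$ change at step $t$;
- all $|f'_{uv}|$, $\omega'_v$ and $1/\omega'_v$ are at most $\log\nu$;
- the covariance sequence is within distance $\nu^{-1/3}$ of the sequence of sample covariances.

Return an accepted structure that minimizes $|E'|+\sum_t|S'_t|$, and then $N'$.

**Corollary 1** (Consistency). *Under the hypotheses of the first part of Theorem 1, suppose that the observations within each domain are i.i.d. with finite fourth moments. As $\nu\to\infty$, the estimator returns $\mathcal G$ and $S_1,\dots,S_T$, up to relabeling latent variables, with probability tending to one.*

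### 4.2. Identification under Simultaneous Changes and Invariant Variables

We now allow a step to change several parameters or several whole mechanisms, and we allow $\mathbf C\ne\mathbf V$.

**Theorem 2** (Sparse mechanism changes). *Let Assumption 1 hold, and let $r\ge1$ bound the number of parents of each changing variable. Suppose that the steps split into consecutive blocks of $r$ rounds each. For every explanation, the following holds on all but at most $2(P'+K'-K)$ blocks. The explanation changes at least $|\mathbf C|$ variables during the block. If it changes exactly $|\mathbf C|$, it matches the true model on the block.*

To obtain a selection rule, fix a bound $\bar N\ge N$ and put $\bar P=\bar N(\bar N+1)/2$. Call an explanation with at most $\bar N$ variables *economical* if its number of changes is within $\bar P$ of the minimum over all such explanations.

**Corollary 2** (Selection rule). *In the setting of Theorem 2, suppose that there are more than $4\bar P$ blocks. Then the true model is economical, and the following statements hold.*

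*(a) The smallest number of changing variables in an economical explanation is $|\mathbf C|$. Every economical explanation that attains it matches the true model on all but at most $4\bar P$ blocks. The bijection may depend on the block.*

*(b) Suppose that no invariant variable lies on a directed path between two changing variables. Among the explanations in (a), take one whose projection on its changing variables has the fewest edges. This projection is isomorphic to the subgraph of $\mathcal G$ induced by $\mathbf C$.*

*(c) If $\mathbf C=\mathbf V$, every economical explanation with the fewest variables, and then the fewest edges, has graph $\mathcal G$ up to relabeling latent variables.*

Part (a) addresses the localization problem left open by Dong et al. (2026), for changes of this kind. It needs neither a one-factor model nor invariant loadings. Each changing variable is described by the direction of $b_v$, whose support is its set of observed descendants.

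## 5. Examples

**Two observed variables.** Let $\mathsf V_1,\mathsf V_2$ be observed. For $3\le k\le N$, let $\mathsf V_k$ be latent with children $\mathsf V_{k-1}$ and $\mathsf V_{k-2}$. Each domain supplies only three numbers.

Any two of the vectors $b_v$ span $\mathbb R^2$. With fixed coefficients, $\mathsf V_N$ can therefore be rewired to any two other variables without altering $\mathbf X$. Neither non-Gaussian noise nor changing variances can identify its children when $N\ge4$. By Theorem 1, eleven full rounds of generic single changes identify the whole model, for every $N$.

**The number of domains.** Cycling through the parameters in Theorem 1 takes $T=(4d+3)P$ steps. Conversely, by Lemma 1(b), a single change adds a product of two linear forms to $Q$, and such products form a set of dimension $2n-1$. Identifying the parameters up to scale thus requires
$$n+|E|+T\le \tfrac12n(n+1)+(2n-1)T .$$
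For fixed $n\ge2$ and $d$, both bounds on $T$ are of order $|E|$.

**Overcomplete causal representations.** Suppose that every latent variable is a parent of every observed variable. Suppose also that latent variables have at most $r\ge1$ parents, all latent, and that only latent mechanisms change. Any set of at most $n$ latent variables is linked.

For generic values, Assumption 1 then holds for single changes when $n\ge2$. It holds for changes of up to $k$ whole mechanisms at once when $n\ge k(r+1)$. If every latent variable changes and there are enough rounds, Corollary 2(b) identifies the latent graph, however large it is.

## 6. Related Work

**Causal discovery with latent variables:** Covariance methods rely on conditions such as sufficiently many pure children (Silva et al., 2006; Dong et al., 2024a), and their parameters may remain ambiguous up to rotations (Dong et al., 2024b). For fixed coefficients with non-Gaussian noise or changing variances, Adams et al. (2021) show that exact identification needs bottleneck and non-redundancy conditions. Dai et al. (2026) characterize the equivalence classes of arbitrary linear non-Gaussian models. For DAGs, their irreducibility condition is our two-children condition; see also Salehkaleybar et al. (2020). Under its assumptions on the changes, Theorem 1 identifies every such DAG exactly, using only second moments.

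**Causal discovery from heterogeneous data:** Tian and Pearl (2001) introduced discovery from a series of successive mechanism changes. Ghassami et al. (2018), Huang et al. (2020) and Perry et al. (2022) use minimal or sparse changes to learn graphs over observed variables. Xu et al. (2026) and Zou et al. (2026) use heterogeneity to identify relations among observed variables under hidden confounding. Our counting arguments are in the spirit of Sontag's (2002) dimension counts for generic experiments.

**Causal representation learning:** Squires et al. (2023) exploit the low rank of differences caused by single-node interventions. Jin and Syrgkanis (2023) identify latent graphs from general environments, up to an ambiguity in the variables that resembles our matrix $M$ in Appendix A.4. Lee et al. (2026) recover multi-node targets from column spaces of covariance matrices. These works assume injective mixing.

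Leyes Carreno et al. (2024) allow more latent than observed variables, using non-Gaussian noise and one perfect intervention per latent variable. They show that covariances do not suffice in their design when the mixing is not injective. Their environments are separate departures from one baseline. We need more environments, and our changes accumulate.

## 7. Conclusion

Generic changes that occur one at a time and repeatedly reach every parameter identify an acyclic linear model from its observed covariances, provided that each latent variable has at least two children. Under disjoint-path and separation conditions, the same argument locates simultaneous changes outside a bounded number of time blocks.

## References

- Adams, Hansen and Zhang (2021). Identification of partially observed linear causal models. NeurIPS.
- Bochnak, Coste and Roy (1998). *Real Algebraic Geometry*. Springer.
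- Dai, Albrecht, Spirtes and Zhang (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models. arXiv:2603.04780.
- Dong et al. (2024a). A versatile causal discovery framework to allow causally-related hidden variables. ICLR.
- Dong et al. (2024b). On the parameter identifiability of partially observed linear causal models. NeurIPS.
- Dong, Dai, Ng, Spirtes and Zhang (2026). Identifying partially observed causal models from heterogeneous/nonstationary data. ICML.
- Ghassami, Kiyavash, Huang and Zhang (2018). Multi-domain causal structure learning in linear systems. NeurIPS.
- Huang et al. (2020). Causal discovery from heterogeneous/nonstationary data. JMLR.
- Jin and Syrgkanis (2023). Learning causal representations from general environments. arXiv:2311.12267.
- Lee, Jin and Aragam (2026). Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.
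- Leyes Carreno, Meroni and Seigal (2024). Linear causal disentanglement via higher-order cumulants. arXiv:2407.04605.
- Perry, von Kügelgen and Schölkopf (2022). Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. NeurIPS.
- Salehkaleybar, Ghassami, Kiyavash and Zhang (2020). Learning linear non-Gaussian causal models in the presence of latent variables. JMLR.
- Silva, Scheines, Glymour and Spirtes (2006). Learning the structure of linear latent variable models. JMLR.
- Sontag (2002). For differential equations with r parameters, 2r+1 experiments are enough for identification. J. Nonlinear Sci.
- Squires, Seigal, Bhate and Uhler (2023). Linear causal disentanglement via interventions. ICML.
- Sullivant, Talaska and Draisma (2010). Trek separation for Gaussian graphical models. Ann. Statist.
- Tian and Pearl (2001). Causal discovery from changes. UAI.
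- Xu, Hyvärinen and Magliacane (2026). Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134.
- Zou, Li and Lin (2026). Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.

# Appendix

## A. Proofs

### A.1. Proof of Lemma 1

We have $\tilde B=\Gamma B$ with $\Gamma=\mathrm{Id}+\tilde B(\tilde F-F)$. The $(w,v)$ entry of the second term vanishes unless $v\in I$ and $w$ is a proper ancestor of $v$. Hence $\tilde b_w-b_w\in W$ for all $w$. This gives $\tilde W\subseteq W$, and equality follows by symmetry. On $W^\perp$, both $Q$ and $\tilde Q$ equal $\sum_{w\notin I}\omega_wb_w^2$. This proves (a).

A directed path uses the edge $u\to v$ at most once, which gives the change of $b_w$ in (b). Expanding $\sum_w\omega_wb_w^2$ gives the changes of $Q$.

For (c), vary one parameter with target $v$. By (b), the leading coefficient in $\delta$ is a positive multiple of $b_v^2$. It vanishes on $U^\perp$, so $b_v\in U$. $\square$

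### A.2. Proof of Lemma 2

**(a)** Fix disjoint paths from $\mathbf A$ to $\mathbf X$. Let $\theta^*$ have coefficient $1$ on their edges, coefficient $0$ elsewhere, and all variances equal to $1$. No edge with a nonzero coefficient enters $\mathbf A$. At $\theta^*$, therefore, $c_a=b_a$, and these vectors are nonzero with disjoint supports. So some maximal minor of the chosen vectors is a nonzero polynomial in $\theta$.

**(b)** Let $u\ne w$. Starting at $u$, move to a child other than $w$ as long as the current vertex is latent. This gives a path to $\mathbf X$ that avoids $w$. So no single vertex meets all paths from a pair of variables to $\mathbf X$, and Menger's theorem shows that every pair is linked. A single variable is linked by the same walk.

**(c)** Treat $\theta$ as a vector of indeterminates. Let $\mathbb F$ be the field generated by $\theta_{-S}$ and the entries of $\Sigma$. It suffices to show that $\theta_S$ lies in $\mathbb F$: the denominators of the resulting formulas are nonzero polynomials in $\theta$.

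Let $\mathbf A$ be the set of endpoints of $S$. For $a\in\mathbf A$, let $H_{wa}$ be the total weight of the nontrivial paths from $w$ to $a$ with no interior vertex in $\mathbf A$. Let $\beta_w$ be the effect of $w$ on $\mathbf X$ along paths that avoid $\mathbf A$ after their first vertex. Then
$$b_w=\beta_w+\sum_{a\in\mathbf A}H_{wa}b_a .$$
Every edge whose coefficient is in $S$ has both ends in $\mathbf A$. Hence all $\beta_w$ lie in $\mathbb F^n$. Also $H_{wa}\in\mathbb F$, except when $f_{wa}\in S$, in which case $H_{wa}-f_{wa}\in\mathbb F$.

Choose $y_a\in\mathbb F^n$, supported on the final vertices of the paths in (a), such that $\beta_{a'}(y_a)=\mathbf 1[a=a']$. At $\theta^*$ the matrix of this system is the identity, so the $y_a$ exist and are defined at $\theta^*$. For $v\in\mathbf A$ put $x_v=y_v-\sum_aH_{av}y_a$.

The displayed identity gives $b_a(x_v)=\mathbf 1[a=v]$ for $a\in\mathbf A$. For $w\notin\mathbf A$ it gives $b_w(x_v)=\beta_w(x_v)+H_{wv}$. Thus, for $u,v\in\mathbf A$,
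$$x_u^\top\Sigma x_v-\sum_{w\notin\mathbf A}\omega_w\big(\beta_w(x_u)+H_{wu}\big)\big(\beta_w(x_v)+H_{wv}\big)=\omega_v\mathbf 1[u=v].\tag{1}$$

Take $v\in\mathbf A$ in topological order, and assume that $x_u\in\mathbb F^n$ for all earlier $u\in\mathbf A$. The equations (1) with $f_{uv}\in S$ form a square linear system over $\mathbb F$ in the unknowns $H_{av}$ with $f_{av}\in S$. At $\theta^*$ we have $H=0$, $x_u=y_u$ and $\beta_w=b_w$, so the matrix of the system is $-\mathrm{Id}$ there. It is therefore invertible over $\mathbb F$. The unknowns lie in $\mathbb F$, and so do the corresponding $f_{av}$ and the entries of $x_v$. Equation (1) with $u=v$ gives $\omega_v\in\mathbb F$. $\square$

### A.3. Proof of Lemma 3

**(a)** Let $\theta'(y)$ be $\theta'_{t-1}$ with the entries in $S'_t$ replaced by a vector $y$. Let $\theta(y)$ be $\theta_{t-1}$ with the entries in $S_t$ replaced by
$$R\big(Q'(\theta'(y)),\,(\theta_{t-1})_{-S_t}\big),$$
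where $R$ is the map of Lemma 2(c). Then $z(y)=(\theta(y),\theta'(y))$ is rational in $y$, with coefficients in $\mathbb Q(z_{t-1})$.

The two models have equal covariances in domains $t-1$ and $t$, and each of $\theta_{t-1},\theta_t$ has algebraically independent entries. So $z(y)$ is defined at the explanation's old values, where it equals $z_{t-1}$. It is also defined at the new values, where it equals $z_t$.

Suppose that $p(z_t)=0$. Then $p(z(y))$ vanishes at a point that is algebraically independent over $\mathbb Q(z_{t-1})$. It therefore vanishes identically, and in particular $p(z_{t-1})=0$.

Apply this to the coefficients of $Q-Q'$. We obtain $Q'(\theta'(y))=Q(\theta(y))$ wherever $z(y)$ is defined. By Lemma 1(a), the form $Q'(\theta'(y))-Q_{t-1}$ vanishes on $W_t^\perp$ for these $y$, and by continuity for all $y$. Lemma 1(c), applied to the explanation, gives $W'_t\subseteq W_t$.

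**(b)** Let $\mathbb F_t=\mathbb Q(z_0,\dots,z_t)$. By Lemma 2(c), $\mathbb F_t$ is generated over $\mathbb F_{t-1}$ by the explanation's new values. The transcendence degree thus grows by at most $|S'_t|$ at step $t$, and by at most $|S_t'|-1$ if the step is not forward free. If there are $k$ steps of the latter kind, genericity gives
$$P+K\le\operatorname{trdeg}\mathbb F_T\le P+P'+K'-k .$$
So $0\le k\le P'+K'-K$. By time reversal, the same bound holds for the steps that are not backward free. A step that is free in both directions is rigid, by (a) applied to minors. $\square$

### A.4. Proof of Lemma 4

All ranks among the vectors $b_v,b'_q$ are constant over the domains of $J$. A statement about these ranks, once established in one domain of $J$, holds in all of them. Fix one domain of $J$ as a reference.

**Variables.** Let $q\in\mathbf C'$, say $q\in I'_t$. Since $W_t'\subseteq W_t$, in the reference domain we can write $b'_q=\sum_v\lambda_{qv}b_v$, with $\lambda_q\in\mathbb R^{\mathbf C}$ supported on $I_t$. Because $I_s\cup I_t$ is linked, $\lambda_q$ is unique and does not depend on the choice of $t$.

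Let $t$ be a sharp step. The form $Q_t-Q_{t-1}$ vanishes on $(W'_t)^\perp$, so its rank is at most $2\dim W'_t$. Hence $\dim W'_t\ge|I_t|$, and the vectors $\lambda_q$ with $q\in I'_t$ span $\mathbb R^{I_t}$. The targets of the sharp steps of a round cover $\mathbf C$. So the $\lambda_q$ span $\mathbb R^{\mathbf C}$, and $|\mathbf C'|\ge|\mathbf C|$.

Assume equality from now on. The $\lambda_q$ then form a basis. For each sharp step, $\mathbb R^{I_t}$ is spanned by a subset of this basis, and the same is true of every intersection of such spaces. By Definition 3, every coordinate axis is such an intersection. This gives a bijection $\pi$ with
$$b'_{\pi v}(t)=\kappa_v(t)b_v(t),\qquad\kappa_v(t)\ne0,$$
throughout $J$. We use $\pi$ to index $\mathbf C'$ by $\mathbf C$.

**Targets.** The supports of the $\lambda_q$ show that $I'_t\subseteq I_t$. Conversely, $Q_t-Q_{t-1}$ vanishes on $U^\perp$, where $U=\mathrm{span}(b_v(t-1):v\in I'_t)$. The space $U$ is defined over $\mathbb Q(\theta_{t-1})$, and the true new values are algebraically independent over this field. The vanishing therefore holds for all choices of new values. Lemma 1(c) gives $W_t\subseteq U$, so $I'_t=I_t$.

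**Effects.** For $w\in\mathbf C$, Lemma 1(a) gives
$$b_w(t)=b_w(t-1)+\sum_{v\in I_t\setminus\{w\}}\Gamma_{wv}b_v(t-1),$$
and a corresponding equation with primes. The set $I_t\cup\{w\}$ is linked, so we may compare coefficients. This yields $\kappa_w(t)=\kappa_w(t-1)$ and $\Gamma'_{wv}\kappa_v=\kappa_w\Gamma_{wv}$.

Write $D=\mathrm{diag}(\kappa_v)$, and let bars denote $\mathbf C\times\mathbf C$ blocks. We have $\bar\Gamma'D=D\bar\Gamma$. The rows of $\Gamma$ and $\Gamma'$ indexed by $\mathbf C$ are supported on $\mathbf C$, so $\bar B_t=\bar\Gamma\bar B_{t-1}$ and $\bar B'_t=\bar\Gamma'\bar B'_{t-1}$. It follows that
$$M=(\bar B'_t)^{-1}D\bar B_t$$
does not depend on $t$.

Splitting paths at their visits to $\mathbf C$ gives $\bar B^{-1}=\mathrm{Id}-H$, where $H_{uv}$ is the total weight of the nontrivial paths from $u$ to $v$ with no interior vertex in $\mathbf C$. Hence, throughout $J$,
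$$M(\mathrm{Id}-H_t)=(\mathrm{Id}-H'_t)D.\tag{2}$$

**Edges.** Column $v$ of $H_t$ is $\sum_{p\in\mathrm{Pa}(v)}f_{pv}(t)h_p$. Here $h_p=e_p$ if $p\in\mathbf C$. Otherwise $h_p$ collects the weights of the paths from $\mathbf C$ to $p$ that avoid $\mathbf C$ after their first vertex. Every edge of such a path enters an invariant variable, so $h_p$ is constant.

The increments of $(f_{pv})_{p\in\mathrm{Pa}(v)}$ over $J$ span $\mathbb R^{\mathrm{Pa}(v)}$. This is immediate for one round of single changes. In general, choose in the $j$th round a step that changes the $j$th coefficient. The resulting square matrix of increments has a nonzero diagonal, and its nonzero entries are algebraically independent. It is therefore invertible.

Take increments in column $v$ of (2). It follows that, for every $p\in\mathrm{Pa}(v)$, the vector $Mh_p$ is supported on the parents of $v$ in the projection of $\mathcal G'$. In particular its $v$th entry is zero, so the $(v,v)$ entry of (2) gives
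$$M_{vv}=\kappa_v\ne0\qquad(v\in\mathbf C).$$
If $u\to v$ is an edge within $\mathbf C$, then $Mh_u=Me_u$ has a nonzero $u$th entry. So $u\to v$ is an edge of the projection of $\mathcal G'$.

**Observed variables.** Let $\mathbf C=\mathbf V$ and $\mathbf C'=\mathbf V'$, so that $\pi$ maps edges to edges. Let $x\in\mathbf X$. The $x$th entry of $b_x$ is $1$, so there is a directed path from $\pi x$ to $x$ in $\mathcal G'$. The $x$th entry of $b'_x$ is $1$, so there is a directed path from $\pi^{-1}x$ to $x$ in $\mathcal G$. Its image is a path from $x$ to $\pi x$ in $\mathcal G'$. Acyclicity gives $\pi x=x$, and then $\kappa_x=1$. $\square$

### A.5. Proof of Lemma 5

Treat $\theta=\theta_0$ and the increments $\delta_1,\dots,\delta_\tau$ as indeterminates. Quantities without a time argument refer to $\theta$. All sinks of $\mathcal G$ are observed.

For each latent $v$, fix an observed descendant $x(v)$. Consider the Jacobian of the entries of $\Sigma_0,\dots,\Sigma_\tau$ together with the $N-n$ polynomials $B_{v,x(v)}$. We show that it has full column rank $N+|E|+\tau$. Deleting the $N-n$ extra rows and applying the Jacobian criterion for algebraic independence then proves the lemma.

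Substitute $\delta_t=\varepsilon a_t$ in the Jacobian, with new indeterminates $\varepsilon,a_1,\dots,a_\tau$. Suppose that it has a nonzero kernel vector $\xi$ over $\mathbb Q(\theta,a,\varepsilon)$. Write $\xi p$ for the derivative of a polynomial $p$ along $\xi$, followed by this substitution. Put $\lambda_t=\xi\delta_t/(\varepsilon a_t)$.

Multiply $\xi$ by a power of $\varepsilon$ so that the entries of $\xi\theta$ and all $\lambda_t$ are defined at $\varepsilon=0$ and do not all vanish there. Denote their values at $\varepsilon=0$ by $\bar\xi\theta$ and $\bar\lambda_t$. We derive a contradiction by showing that all these values are zero. Note that $\delta_t$ and $\xi\delta_t$ are both $O(\varepsilon)$.

**Order zero.** By Lemma 1(b), $Q_t-Q_{t-1}=\delta_t\Phi_t$ for a polynomial $\Phi_t$, so $\xi\Phi_t=-\lambda_t\Phi_t$. If step $t$ changes $\omega_v$, this reads
$$\xi b_v(t)=-\tfrac12\lambda_tb_v(t).\tag{3}$$
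At $\varepsilon=0$ we get $\bar\xi b_v=-\frac12\bar\lambda_tb_v$. One nonzero entry of $b_v$ is annihilated by $\xi$: the entry $x(v)$ if $v$ is latent, and the entry $v$ if it is observed. Hence $\bar\lambda_t=0$ at all variance steps, and $\bar\xi b_v=0$ for all $v$.

If step $t$ changes $f_{uv}$, we get $\bar\xi(b_vc_u)=-\bar\lambda_tb_vc_u$, and therefore
$$\bar\xi c_u=-\bar\lambda_tc_u.\tag{4}$$
So $\bar\lambda_t$ depends only on $u$. Call it $\rho_u$, put $\rho_u=0$ for sinks, and define
$$Y_{wu}=\bar\xi B_{wu}+\rho_uB_{wu}.$$
Since $\bar\xi b_w=0$, we have $Y_{wu}=0$ whenever $u$ is a sink.

**Order one.** Fix $w$. Choose steps $t_0<\dots<t_d$ that change $\omega_w$, one in each of the rounds $1,3,\dots,2d+1$. By Lemma 1(b),
$$b_w(t)=b_w+\sum_{s\le t}\delta_sB_{wu_s}b_{v_s}+(\text{terms of degree at least two in }\delta).$$
The sum runs over the coefficient steps, where step $s$ changes $f_{u_sv_s}$. The coefficient of $\varepsilon$ in $\xi b_w(t)$ is therefore $\sum_{s\le t}a_sY_{wu_s}b_{v_s}$ plus a vector that does not depend on $t$.

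By (3) and $\bar\lambda_{t_j}=0$, this coefficient is a multiple of $b_w$ at each $t=t_j$. Subtracting consecutive instances gives
$$\sum_{u\to v}a^{(j)}_{uv}\,Y_{wu}\;b_v\wedge b_w=0,\qquad j=1,\dots,d.\tag{5}$$
Here $a^{(j)}_{uv}$ is the sum of $a_s$ over the steps in $(t_{j-1},t_j]$ that change $f_{uv}$. Each of these intervals contains a full round. The sums are thus nonempty and involve disjoint sets of indeterminates, so they are algebraically independent over $\mathbb Q(\theta)$.

**Coefficients.** We prove that $Y_{w\cdot}=0$ by induction in reverse topological order. The row identity $B_{w\cdot}=e_w+\sum_{v\in\mathrm{Ch}(w)}f_{wv}B_{v\cdot}$ and the induction hypothesis give
$$Y_{w\cdot}=\rho_we_w+\sum_{v\in\mathrm{Ch}(w)}(\bar\xi f_{wv})B_{v\cdot}.\tag{6}$$
For a sink this is zero. Otherwise, let $U$ consist of the vectors in the span of $e_w$ and these rows $B_{v\cdot}$ that vanish at all sinks. Then $Y_{w\cdot}\in U$, and $U$ is defined over $\mathbb Q(\theta)$. We have $\dim U\le d$, because each row $B_{v\cdot}$ is nonzero at some sink.

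Regard (5) as $d$ successive linear conditions on $U$. Suppose that the first $j-1$ leave a nonzero solution space. This space contains a vector $y\ne0$ with entries in $\mathbb Q(\theta,a^{(1)},\dots,a^{(j-1)})$. There is a non-sink $u$, equal to $w$ or a descendant of $w$, with $y_u\ne0$.

A child $v$ of $u$ differs from $w$, so $b_v\wedge b_w\ne0$ by Lemma 2. The $j$th condition evaluated at $y$ thus has a nonzero coefficient of $a^{(j)}_{uv}$, and $y$ violates it. Each condition therefore lowers the dimension until it reaches zero, and so $Y_{w\cdot}=0$.

The vectors in (6) are linearly independent. Hence all $\rho_w$ and all $\bar\xi f_{wv}$ vanish. In particular, all $\bar\lambda_t$ vanish.

**Variances.** For a non-sink $u$, equation (4) now reads $\sum_w(\bar\xi\omega_w)B_{wu}b_w=0$. Induction in topological order gives $\bar\xi\omega_u=0$ for all non-sinks. For a sink $x$ we have $b_x=e_x$, so $\bar\xi Q_0=0$ gives $\bar\xi\omega_x=0$. This is the desired contradiction. $\square$

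### A.6. Proof of Theorem 1

Assumption 1 holds by Lemma 2(b). Let the middle round consist of the steps $\tau_1<t\le\tau_2$. There are $2d+1$ full rounds on each side of it.

**The true model has minimal cost.** Take any explanation, and rescale it so that all latent noise variances equal $1$ in domain $0$. For $\tau\ge\tau_1$, Lemma 5 gives
$$n+|E|+\tau\le\operatorname{trdeg}\mathbb Q(\Sigma_0,\dots,\Sigma_\tau)\le\operatorname{trdeg}\mathbb Q(\theta'_0,\dots,\theta'_\tau)\le n+|E'|+\sum_{t\le\tau}|S'_t|.\tag{7}$$
With $\tau=T$, this says that $|E'|+K'\ge|E|+T$. Assume equality from now on.

**The middle round is rigid.** Every $S'_t$ is nonempty, so the right side of (7) is at most $n+|E|+\tau$. Thus (7) consists of equalities for all $\tau\ge\tau_1$. For $t>\tau_1$, it follows that $|S'_t|=1$ and that $\theta'_{t-1}$ is algebraic over $\mathbb Q(\theta_0,\dots,\theta_{t-1})$.

The true new value at such a step is therefore transcendental over $\mathbb Q(z_{t-1})$. By Lemma 2(c), it lies in the field generated by $z_{t-1}$ and the explanation's new value. So that value is also transcendental, and the step is forward free. By Lemma 3(a), $W'_t\subseteq W_t$, and none of the ranks in the definition of rigidity decreases at this step.

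Now reverse time and rescale in domain $T$. The same argument shows that, for $t\le\tau_2$, we have $|S'_t|=1$ and none of the ranks increases. Hence the middle round is rigid, every $|S'_t|$ equals $1$, and $|E'|=|E|$.

**The graph.** Lemma 4 gives $N'\ge N$, so the true model is minimal. Assume that $N'=N$. By Lemma 4, after relabeling latent variables, $\mathcal G'$ contains $\mathcal G$. Since $|E'|=|E|$, the graphs are equal.

**Coefficients in the middle round.** Rescale the explanation's latent variables so that every $\kappa_v=1$. Equation (2) becomes
$$M(\mathrm{Id}-F_t)=\mathrm{Id}-F'_t,\qquad M_{vv}=1 .$$
At a step that adds $\delta$ to $f_{uv}$, we get $F'_t-F'_{t-1}=\delta Me_ue_v^\top$. The left side has at most one nonzero entry, so $Me_u=e_u$ for every non-sink $u$.

For observed $x$, the equalities $b'_w=b_w$ give $B'e_x=Be_x$, so $Me_x=e_x$. Hence $M=\mathrm{Id}$, and $F'_t=F_t$ throughout the round.

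**Variances in the middle round.** Both models change one parameter per step, with the same targets and the same coefficients. They therefore change the same variance at each variance step, and by Lemma 1(b) the increments are equal. So $\eta=\omega'-\omega$ is constant during the round.

At a step that changes $f_{uv}$, Lemma 1(b) shows that
$$c'_u-c_u=\sum_w\eta_wB_{wu}b_w$$
is a multiple of $b_v$. If $\eta$ vanishes at all proper ancestors of $u$, then $\eta_ub_u$ is a multiple of $b_v$, so $\eta_u=0$. By induction, $\eta$ vanishes at all non-sinks. The equation $\sum_w\eta_wb_w^2=0$ shows that it also vanishes at the sinks. Thus $\theta'_t=\theta_t$ throughout the round.

**All other domains.** Suppose that $\theta'_{t-1}=\theta_{t-1}$. Let the true step have target $v$ and increment $\delta$, which is transcendental over $\mathbb F=\mathbb Q(\theta_{t-1})$. Let the explanation's step have target $q$ and increment $\delta'$.

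The form $Q_t-Q_{t-1}$ vanishes on $b_q^\perp$. By transcendence, this holds for all values of $\delta$. Lemmas 1(c) and 2 then give $q=v$.

By Lemma 2, $c_u$ is not a multiple of $b_v$ when $u\neq v$. So $Q_t-Q_{t-1}$ is a multiple of $b_v^2$ exactly when a variance changes. In that case both models change $\omega_v$, and $\delta'=\delta$. Otherwise they change coefficients $f_{uv}$ and $f_{pv}$ respectively, and
$$2\delta c_u+\delta^2\sigma_ub_v=2\delta'c_p+\delta'^2\sigma_pb_v .$$
Reducing modulo $b_v$ gives $\delta'=\mu\delta$ with $\mu\in\mathbb F$. Comparing the coefficients of $\delta$ gives $c_u=\mu c_p$. By Lemma 2, $p=u$ and $\mu=1$.

Hence $\theta'_t=\theta_t$. Induction covers all later domains, and time reversal covers all earlier ones.

**Converse.** A latent variable without children can be deleted, so a model that contains one is never minimal. Suppose instead that a latent variable $u$ has exactly one child $v$, so that $b_u=f_{uv}b_v$. After any positive number of full rounds, append a last step that increases $\omega_u$ by $\delta>0$.

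Increasing $\omega_v$ by $\delta f_{uv}^2$ at that step gives an explanation of the same size. It is not a relabeled or rescaled copy of the true model, because the common earlier targets force any relabeling to be the identity, and the last targets differ. $\square$

### A.7. Proof of Corollary 1

The sample covariances have error $O_p(\nu^{-1/2})$, so the true structure is accepted with probability tending to one. Up to relabeling, only finitely many other structures precede it or tie with it in the selection order. By Theorem 1, none of them admits an explanation.

Fix one of these structures. Let $g(\beta)$ be the distance from the true covariance sequence to the sequences that it produces with all $|f'_{uv}|$, $\omega'_v$ and $1/\omega'_v$ at most $\beta$. For $\beta\ge1$, compactness gives $g(\beta)>0$, and $g$ is semialgebraic.

A semialgebraic function on a half-line is eventually bounded by a power of its argument (Bochnak et al., 1998, Section 2.6). Applying this to $1/g$ gives $g(\log\nu)\ge(\log\nu)^{-k}$ for some $k$ and all large $\nu$. This bound dominates both $\nu^{-1/3}$ and the sampling error. So the structure is rejected with probability tending to one. $\square$

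### A.8. Proofs of Theorem 2 and Corollary 2

By Lemma 3(b), at most $2(P'+K'-K)$ blocks contain a step that is not rigid. Lemma 4 applies to every other block. This proves Theorem 2.

An explanation with at most $\bar N$ variables has $P'\le\bar P$. By Lemma 3(b), the minimum number of changes therefore lies between $K-\bar P$ and $K$. So the true model is economical, and every economical explanation has $K'\le K+\bar P$.

Such an explanation has at most $4\bar P$ exceptional blocks, and hence at least one block that is not exceptional. It must change at least $|\mathbf C|$ variables. If it changes exactly $|\mathbf C|$ variables in total, then it changes all of them in every non-exceptional block and matches the true model there. This proves (a).

By Definition 4, the projection of such an explanation contains a copy of the subgraph induced by $\mathbf C$. Under the hypothesis of (b), the projection of the true model equals this subgraph. This proves (b).

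If $\mathbf C=\mathbf V$, every economical explanation has at least $N$ variables. If it has exactly $N$, Lemma 4 shows that its graph contains $\mathcal G$ after relabeling latent variables. This proves (c). $\square$

## B. Limitations

Theorem 1 requires every parameter to change, one at a time. Its converse concerns the full conclusion, which includes the location of every change. We do not claim that two children are necessary for identifying the graph alone.

Theorem 2 relaxes the conditions on the changes, but its selection rule needs a bound on the number of variables and a longer sequence. It does not identify all parameters or the invariant part of the graph.

The estimator assumes known domain boundaries and searches over all structures. We give no convergence rate and report no experiments. The sample size needed per domain may be very large for deep latent graphs.
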